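# Sharp Thresholds for Multi-Source Generative Modeling beyond Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

The advantage of training one conditional generative model on several data sources has been explained through maximum likelihood. In practice, the likelihood is often reweighted across noise levels or token positions. This paper determines how much reweighting the advantage can survive. We attach a condition number κ to the training loss and derive the exact worst-case ratio of multi-source to single-source Kullback–Leibler error in regular, well-specified models. Asymptotically, multi-source training is never worse **if and only if κ ≤ 3 + 2√2**. Above this threshold it can be worse even when all sources are identical. For autoregressive models and density-parameterized diffusion models, κ is exactly the largest loss weight divided by the smallest. If Gaussian sources may differ within a convex set, the threshold drops to **2**, with an exact ratio at every sample size. In total variation, it drops to **1**. We also prove a finite-sample covering bound for weighted losses, which shows that comparing such bounds cannot detect these reversals.

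## 1. Introduction

Conditional generative models are commonly trained on many sources at once, with most parameters shared. Wang et al. (2025) compared this practice with training one model per source. For Gaussian, autoregressive and energy-based models, the ratio of their two error bounds has the form

$$
\sqrt{1-b},\qquad b=\frac{K-1}{K}\,\beta, \tag{1}
$$

where $K$ is the number of sources and $\beta$ is the fraction of shared parameters.

Their theorems concern maximum likelihood estimation (MLE), but their image experiments use a weighted denoising loss (Karras et al., 2024). Most diffusion objectives are reweighted likelihood bounds (Kingma & Gao, 2023). Language models are also often fine-tuned with a reduced weight on prompt tokens (Huerta-Enochian & Ko, 2024). Positive weights do not move the population optimum of a well-specified model, so they may seem irrelevant to the comparison. We therefore ask: *for which training losses is correct parameter sharing guaranteed not to hurt?*

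Our first contribution, in Section 3, is an exact replacement for (1). It applies to every smooth proper loss with positive curvature that is additive over independent variables. The worst-case ratio of Kullback–Leibler (KL) errors depends on the loss through a single condition number $\kappa$, which equals one for MLE. The guarantee persists up to $\kappa=3+2\sqrt2\approx5.83$ and fails beyond it. The key step is a sharp monotonicity inequality for nested oblique projections.

Our second contribution, in Section 4, applies the theory to concrete models. We compute $\kappa$ exactly for autoregressive models (ARMs) and diffusion models. For Gaussian sources, we also solve the problem when sharing is only approximate. The resulting thresholds are as follows.

| Model | Error | Multi-source is never worse iff | Result |
|---|---|---|---|
| Regular, shared parameters | KL | $\kappa\le3+2\sqrt2$ | Theorem 3.3 |
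| Gaussian, offsets in a convex set | KL | $\kappa\le2$ | Theorem 4.1 |
| Regular, shared parameters | Total variation | $\kappa=1$ | Theorem 3.5 |
| Linear denoisers not tied to a density | KL | $\kappa=1$ | Proposition 4.5 |

## 2. Problem formulation

**Elementary notations.** For a finite set $\mathcal X$, let $\Delta(\mathcal X)$ denote the strictly positive distributions on it. Let $L_0^2(p)$ be the space of functions with mean zero under $p$, with inner product $\langle f,g\rangle_p=\mathbb E_p[fg]$. Hilbert norms are written $|\cdot|$. For $\kappa\ge1$, define

$$
\tau(\kappa)=\frac{(\kappa-1)^2}{4\kappa},\qquad
h(\kappa)=\begin{cases}1,&\kappa\le2,\\[2pt] \dfrac{\kappa^2}{4(\kappa-1)},&\kappa\ge2.\end{cases}
$$

Both functions are nondecreasing, and $\tau(3+2\sqrt2)=1$. Formulas at $\kappa=\infty$ are read as limits.

### 2.1 Data from multiple sources

We observe $n$ independent pairs $(x_i,y_i)$. The label equals $k\in[K]$ with probability $\pi_k>0$, and $K\ge2$. Source $k$ has distribution $p_k^*=p_{\phi_k^*,\psi^*}(\cdot\mid k)$. Here $\phi_k^*\in\Phi\subset\mathbb R^{d_1}$ is source-specific and $\psi^*\in\Psi\subset\mathbb R^{d-d_1}$ is shared, so $\beta=(d-d_1)/d$. Unless stated otherwise, the data space is finite, as for token sequences and quantized images.

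A model is **regular** if the following hold:

- $\Phi$ and $\Psi$ are compact, with the true parameters in their interiors.
- For each $k$, the map $(\phi,\psi)\mapsto p_{\phi,\psi}(\cdot\mid k)\in\Delta(\mathcal X)$ is continuous and injective. Near the truth it is $C^1$ with rank $d$.

A model is **homogeneous** if neither this map nor $\phi_k^*$ depends on $k$. In that case all sources are identical.

### 2.2 Conditional generative modeling with a general loss

**Multi-source and single-source training.** Given a loss $\ell(q,x)$, both strategies minimize

$$
\sum_{i=1}^n\ell\big(p_{\phi_{y_i},\psi_{y_i}}(\cdot\mid y_i),\,x_i\big).
$$

The estimator $\hat p^{\rm multi}$ imposes $\psi_1=\dots=\psi_K$, while $\hat p^{\rm single}$ does not.

**Weighted losses.** For ARMs on $[V]^D$, we consider

$$
\ell(q,x)=-\sum_{j=1}^D w_j\log q(x_j\mid x_{<j}),\qquad w_j>0. \tag{2}
$$

For diffusion models, let $Z_\gamma=\gamma X+B_\gamma$, where $B$ is an independent Brownian motion and $\gamma$ is the signal-to-noise ratio. The denoiser of $q$ is $a_q(\gamma,z)=\mathbb E_q[X\mid Z_\gamma=z]$, and the loss is

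$$
\ell(q,x)=\frac12\int_0^\infty w(\gamma)\,\mathbb E\,|x-a_q(\gamma,\gamma x+B_\gamma)|^2\,d\gamma. \tag{3}
$$

We assume that $w$ is positive and continuous on $(0,\infty)$, with $\int_0^\infty w(\gamma)e^{-c\gamma}d\gamma<\infty$ for all $c>0$. Likelihood weighting is $w=1$. Flow matching along straight paths is $w\propto\gamma^{-1/2}$ (Kingma & Gao, 2023).

**Evaluation.** The average errors are

$$
\mathcal R_{\rm KL}(\hat p)=\sum_k\pi_k\,{\rm KL}(p_k^*\|\hat p_k),\qquad
\mathcal R_{\rm TV}(\hat p)=\sum_k\pi_k\,{\rm TV}(p_k^*,\hat p_k).
$$

We compare the actual errors of the two strategies through

$$
\rho_{\rm KL}^2=\lim_{n\to\infty}\frac{\mathbb E\,\mathcal R_{\rm KL}(\hat p^{\rm multi})}{\mathbb E\,\mathcal R_{\rm KL}(\hat p^{\rm single})},\qquad
\rho_{\rm TV}=\lim_{n\to\infty}\frac{\mathbb E\,\mathcal R_{\rm TV}(\hat p^{\rm multi})}{\mathbb E\,\mathcal R_{\rm TV}(\hat p^{\rm single})}.
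$$

These limits exist in the setting of Section 3, by Lemma A.2. For MLE, $\rho_{\rm KL}$ equals (1) in every regular model.

## 3. Exact advantage of multi-source training

### 3.1 Condition number of the loss

**Definition 3.1 (Admissible loss).** Consider a collection of finite data spaces, each with at least two points, that is closed under products. A loss on this collection is *admissible* if:

1. $\ell(q,x)$ is $C^3$ in $q\in\Delta(\mathcal X)$.
2. $D_\ell(p,q):=\mathbb E_p[\ell(q,X)-\ell(p,X)]>0$ whenever $q\ne p$.
3. The self-adjoint operator $\Lambda_p$ on $L_0^2(p)$ defined by
$$D_\ell\big(p,p(1+tf)\big)=\tfrac12t^2\langle f,\Lambda_pf\rangle_p+O(t^3)$$
is positive definite.
4. $\ell(q\otimes q',(x,x'))=\ell(q,x)+\ell(q',x')$.

**Definition 3.2 (Condition number).** The condition number of an admissible loss is

$$
\kappa=\frac{\sup_p\lambda_{\max}(\Lambda_p)}{\inf_p\lambda_{\min}(\Lambda_p)},
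$$

where $p$ ranges over the positive distributions on all spaces in the collection.

The operator $\Lambda_p$ measures the curvature of the loss relative to the Fisher information. It is the identity for the log loss. Additivity is needed only for the lower bounds. In the upper bounds, $\kappa$ may be computed over the $K$ true distributions alone.

### 3.2 Guarantee for conditional estimation

With $\tau=\tau(\kappa)$, define

$$
\Gamma(b,\kappa)=
\begin{cases}
(1-b)(1+\tau),& b\ge\frac12,\\[3pt]
1-b+b\tau,& b\le\frac12,\ \tau\ge1,\\[3pt]
\dfrac{(1-b)(1+\tau)}{1+(1-2b)\tau},& b\le\frac12,\ \tau\le1.
\end{cases}
$$

**Theorem 3.3 (Exact worst-case KL ratio, proof in Appendix A.3).** *Fix an admissible loss, the number of sources $K$, their proportions, and a rational $\beta\in(0,1]$. Let $b=\frac{K-1}{K}\beta$. Over all regular models with these values,*

$$
\sup\rho_{\rm KL}^2=\Gamma(b,\kappa).
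$$

*Over the homogeneous ones, the supremum is $\frac1K+\frac{K-1}{K}\Gamma(\beta,\kappa)$.*

At $\kappa=1$, both expressions reduce to $1-b$. Solving $\Gamma\le1$ gives the threshold.

**Corollary 3.4 (Sharp threshold).** *For every $K\ge2$, the inequality $\rho_{\rm KL}\le1$ holds in all regular models if and only if*

$$
\kappa\le3+2\sqrt2.
$$

*Otherwise it fails in a homogeneous model with $\beta=\frac12$. For a prescribed $b>0$, the necessary and sufficient condition is*

$$
\Big(\frac{\kappa-1}{\kappa+1}\Big)^2\le\max\Big\{b,\frac12\Big\}.
$$

The mechanism is a balance between two effects. Under MLE, tying one parameter saves $1/(2n)$ in expected KL error. Under another loss, it also changes how the remaining parameters are estimated. Lemma A.3 shows that the net saving is at least $(1-\tau)/(2n)$ to leading order, and this is sharp.

The reversal cannot be seen in the held-out training objective. To leading order, the population loss of multi-source training is never larger than that of single-source training, whatever $\kappa$ is (see the remark after Lemma A.2).

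**Theorem 3.5 (Worst-case TV ratio, proof in Appendix A.4).** *Fix an admissible loss and $K\ge2$. Over all regular models and source proportions,*

$$
h(\kappa)\le\sup\rho_{\rm TV}^2\le1+\tau(\kappa).
$$

*Whenever $\kappa>1$, some homogeneous model with equal proportions has $\rho_{\rm TV}>1$.*

For finite $\kappa$, the two bounds differ by less than $1/4$.

## 4. Instantiations

### 4.1 Parametric estimation on Gaussian distributions

**Parametric distribution family.** Let $X\mid k\sim\mathcal N(\psi^*+\phi_k^*,\Sigma)$ on $\mathbb R^d$, with $\Sigma$ known and exactly $n/K$ samples per source. The center $\psi\in\mathbb R^d$ is unrestricted, and the offsets lie in $\Phi\subset\mathbb R^d$.

A subspace $\Phi$ describes exact sharing of some directions, as in the Gaussian example of Wang et al. (2025), where $\Sigma=I$. A compact convex $\Phi$ says only that the sources are close to one another.

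We train with (3), dropping from the integrand the term that does not depend on the mean. Suppose the eigenvalues of $\Sigma$ lie in $[s_0,s_1]\subset(0,\infty)$, and define

$$
\lambda(s)=\int_0^\infty\frac{s\,w(\gamma)}{(1+\gamma s)^2}\,d\gamma,\qquad
\kappa=\frac{\max_{[s_0,s_1]}\lambda}{\min_{[s_0,s_1]}\lambda}.
$$

We assume that the integral is finite.

**Theorem 4.1 (Exact and approximate sharing, proof in Appendix B).** *For every $n$, the supremum of $\mathbb E\,\mathcal R_{\rm KL}(\hat p^{\rm multi})/\mathbb E\,\mathcal R_{\rm KL}(\hat p^{\rm single})$ over $d$, $\Sigma$, $\Phi$ and the true parameters equals*

- *(a) $\ \frac1K+\frac{K-1}{K}\Gamma(\beta,\kappa)$, when $\Phi$ ranges over subspaces of dimension $(1-\beta)d$;*
- *(b) $\ \frac1K+\frac{K-1}{K}h(\kappa)$, when $\Phi$ ranges over compact convex sets.*

*In particular, approximate sharing never hurts if and only if $\kappa\le2$.*

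For $w=\gamma^{-1/2}$, we have $\lambda(s)=\frac\pi2\sqrt s$. Under flow matching, exact sharing can therefore hurt once the condition number of $\Sigma$ exceeds $17+12\sqrt2\approx34$. Approximate sharing can hurt once it exceeds $4$. Isotropic Gaussians conceal both effects, because they have $\kappa=1$ for every weighting.

### 4.2 Conditional ARMs with token weights

**Theorem 4.2 (Condition number for ARMs, proof in Appendix C.1).** *For fixed length $D$ and arbitrary vocabulary size, the loss (2) is admissible, and*

$$
\kappa=\max_jw_j\big/\min_jw_j.
$$

Suppose that prompt tokens have weight $\alpha\in(0,1]$ and response tokens have weight one. Then sharing never increases the asymptotic test perplexity of a regular model exactly when $\alpha\ge3-2\sqrt2\approx0.172$.

### 4.3 Conditional diffusion models with noise weights

**Theorem 4.3 (Condition number for diffusion, proof in Appendix C.2).** *On finite subsets of Euclidean spaces, the loss (3) is admissible, and*

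$$
\kappa=\sup_\gamma w(\gamma)\big/\inf_\gamma w(\gamma).
$$

The worst case thus depends only on the range of the weights. For the lower bound, we construct data whose information is revealed in an arbitrarily narrow band of noise levels.

Flow matching has $\kappa=\infty$. So does the EDM weighting (Karras et al., 2022), which vanishes at both ends. For these losses, multi-source training on identical sources can be worse in KL by an arbitrarily large factor. For bounded $w$, flooring the weights at $(3-2\sqrt2)\sup w$ restores the KL guarantee.

### 4.4 General networks

Networks need not be regular, and a learned denoiser need not equal $a_q$ for any $q$. A general denoiser $a(\gamma,z,k)$ is trained by substituting it into (3). It generates samples through

$$
dZ_\gamma=a(\gamma,Z_\gamma,k)\,d\gamma+dW_\gamma,\qquad Z_0=0. \tag{4}
$$

**Statistical guarantee of the average TV error.** Let $\mathcal P$ be one of the following:

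- a class of conditional ARMs with positive probabilities;
- a class of bounded measurable denoisers on a finite horizon $[0,\bar\gamma]$.

In the second case, $X$ may have any distribution with bounded support. The loss is integrated over $[0,\bar\gamma]$, and we compare the generated and true laws of $Z_{\bar\gamma}$.

**Theorem 4.4 (Covering bound for weighted losses, proof in Appendix D.1).** *Suppose that $\mathcal P$ contains the truth and the weights lie in $[m,M]\subset(0,\infty)$. Put $\kappa=M/m$. Let $\mathcal C\subset\mathcal P$ be finite. Suppose each member of $\mathcal P$ has a neighbor in $\mathcal C$ that is within $(m+M)/n$ in loss, uniformly over observations, and within $1/n$ in average TV. Then, with probability at least $1-\delta$, every empirical minimizer satisfies*

$$
\mathcal R_{\rm TV}(\hat p)\le\sqrt{\frac{(1+\kappa)\big(1+\log(|\mathcal C|/\delta)\big)}{n}}+\frac1n.
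$$

For ARMs, a sup-norm cover of the logits at scale $1/(2Dn)$ is such a set, since each token log-probability then changes by at most $1/(Dn)$. The ARM bounds of Wang et al. (2025) therefore extend to weighted training, with a factor of order $\sqrt\kappa$ for both strategies. This factor cancels in the ratio of the bounds, so that ratio cannot reveal the thresholds above.

**Denoisers not tied to a density.** We return to finite data spaces and consider the linear model

$$
a_\theta(\gamma,z,k)=a_{p_k^*}(\gamma,z)+\sum_{j=1}^d\theta_jv_j(\gamma,z,k),\qquad\theta=(\phi,\psi)\in[-1,1]^d.
$$

The measurable fields $v_j$ are bounded and vanish outside a compact interval $I\subset(0,\infty)$ of noise levels. For each $k$, they are linearly independent modulo null sets. The generated sample is $\lim_{\gamma\to\infty}Z_\gamma/\gamma$ in (4).

**Proposition 4.5 (Free denoisers, proof in Appendix D.2).** *The inequality*

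$$
\lim_n n\,\mathbb E\,\mathcal R_{\rm KL}(\hat p^{\rm multi})\le\lim_n n\,\mathbb E\,\mathcal R_{\rm KL}(\hat p^{\rm single})
$$

*holds for all such models if and only if $w$ is constant.*

For diffusion models, the tolerance up to $3+2\sqrt2$ thus relies on the denoisers at different noise levels describing one distribution.

## 5. Numerical illustration

Two binary tokens suffice to exhibit the threshold. On $\{\pm1\}^2$, take weights $(1,\kappa)$ and

$$
p_{\phi,\psi}(x)=\tfrac14\big(1+(\sqrt\kappa\,\phi+\psi)x_1\big)(1+\phi x_2),
$$

with small parameter intervals and all true parameters zero. Every source is uniform. Equations (6) and (7) in Appendix A give $\rho_{\rm KL}^2=1+\frac{K-1}{2K}(\tau-1)$.

The table evaluates this formula and Theorem 4.1(b) at $K=10$. Entries above one favor separate training.

| $\kappa$ | 1 | 2 | 4 | $3+2\sqrt2$ | 10 | 100 |
|---|---|---|---|---|---|---|
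| Two-token ARM | 0.55 | 0.61 | 0.80 | 1.00 | 1.46 | 11.58 |
| Worst approximate sharing | 1.00 | 1.00 | 1.30 | 1.68 | 2.60 | 22.83 |

The square of (1) would predict $0.55$ throughout the first row.

## 6. Related works

**Theory on multi-source generative modeling.** Our formulation follows Wang et al. (2025). Benefits of sharing in diffusion models were established by Cheng et al. (2025), Yang & Madrid Padilla (2026), and Wu & Huang (2026). The last paper includes a leading-order comparison of joint and local training in a structured model. These analyses proceed through score error and give sufficient conditions for a benefit. We compare the errors of the generated distributions and give necessary and sufficient conditions on the loss.

**Statistical efficiency of score matching.** Koehler et al. (2023) relate the efficiency of score matching to isoperimetry, and Chewi et al. (2025) prove asymptotic efficiency for DDPM score matching. Lütke Schwienhorst et al. (2026) compare denoising with ordinary score matching. Klinger et al. (2026) study how weights affect training dynamics. Our question concerns two nested models trained with the same loss. Corollary 3.4 shows that efficiency is not necessary for the smaller model always to do at least as well.

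**Harm from correct information.** It is known that an inefficient procedure can deteriorate when given correct restrictions (Henmi & Eguchi, 2004; Meng & Xie, 2014). Lemma A.3(i) is the matrix Kantorovich inequality (Marshall & Olkin, 1990). The upper bounds that use only this part belong to the classical theory of inefficient least squares (Bloomfield & Watson, 1975; Khatri & Rao, 1981). They give no safe range beyond $\kappa=1$ that is uniform in $b$.

To our knowledge, the nested inequality in Lemma A.3(ii), the convex bound in Lemma B.1, and the resulting thresholds are new. The constant $3+2\sqrt2$ also arises in the convexity of the Kantorovich function (Zhao, 2011).

**Borrowed techniques.** Lemma A.2 is a geometric form of standard scoring-rule asymptotics (Dawid et al., 2016). Stein's identity was applied to convex projections by Meyer & Woodroofe (2000). Appendix C.2 uses the random energy model transition (Derrida, 1981). Theorem 4.4 adds an interpolation step to the affinity argument of Barron & Cover (1991).

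## 7. Conclusion and discussion

Whether correct parameter sharing helps depends on the training loss as well as on the number and similarity of the sources. We determined this dependence exactly in the worst case for KL error. The threshold is $3+2\sqrt2$ for regular shared-parameter models and $2$ for approximate sharing of Gaussian means.

These are worst-case statements, so they are compatible with the FID gains reported by Wang et al. (2025). Outside the Gaussian family, the exact ratios are large-sample limits for regular models, an assumption that overparameterized networks need not satisfy. For TV, the threshold is exact, but the worst squared ratio is determined only within an additive $1/4$.

## A. Proofs for Section 3

### A.1 Reduction to projections

**Lemma A.1 (Repeating eigenvalues).** *Let $m\le M$ be eigenvalues of $\Lambda_{p'}$ and $\Lambda_{p''}$, respectively. For every $N$, there is a distribution $p$ with orthonormal functions $f_1,\dots,f_N,g_1,\dots,g_N\in L_0^2(p)$ satisfying $\Lambda_pf_i=mf_i$ and $\Lambda_pg_i=Mg_i$. These functions depend on distinct independent coordinates.*

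*Proof.* Propriety gives $\sum_xq(x)\,\partial_u\ell(q,x)=0$ for every $q$ and every direction $u$ of total mass zero. Differentiating in a second such direction $v$ gives

$$
\sum_xq(x)\,\partial_v\partial_u\ell(q,x)=-\sum_xv(x)\,\partial_u\ell(q,x).
$$

Taking $q=p$, $u=pf$ and $v=pg$, we obtain

$$
(\Lambda_pf)(x)=-\frac{d}{dt}\Big|_{t=0}\ell\big(p(1+tf),x\big). \tag{5}
$$

By (5) and additivity, the operator of a product distribution acts on functions of one factor as that factor's operator. Take $p=(p')^{\otimes N}\otimes(p'')^{\otimes N}$. ∎

The ratio $M/m$ can be chosen to approach $\kappa$. By continuity, it suffices to prove the lower bounds with $M/m$ in place of $\kappa$.

Let $\mathcal H=\bigoplus_kL_0^2(p_k^*)$, with inner product $\sum_k\pi_k\langle\cdot,\cdot\rangle_{p_k^*}$. Let $\Lambda=\bigoplus_k\Lambda_{p_k^*}$, and let $\xi$ be a standard Gaussian vector in $\mathcal H$. For a subspace $T$, write $\Pi_T$ for the orthogonal projection and $P_T$ for the projection in the norm $|f|_\Lambda^2=\langle f,\Lambda f\rangle$. Define

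$$
\mathcal E(T)=\mathbb E|P_T\xi|^2=\operatorname{tr}(P_TP_T^\top).
$$

We use the same notation within a single space $L_0^2(p)$.

In a regular model, both distribution classes are compact and are $C^1$ submanifolds near $p^*$. In the coordinates $q/p^*-1$, their tangent spaces satisfy $T^{\rm multi}\subset T^{\rm single}\subset\mathcal H$, with dimensions $(1-b)Kd$ and $Kd$.

**Lemma A.2 (Limiting errors).** *For either strategy, with tangent space $T$,*

$$
2n\,\mathbb E\,\mathcal R_{\rm KL}(\hat p)\to\mathcal E(T),\qquad
2\sqrt n\,\mathbb E\,\mathcal R_{\rm TV}(\hat p)\to\mathbb E\|P_T\xi\|_1,
$$

*where $\|f\|_1=\sum_k\pi_k\mathbb E_{p_k^*}|f_k|$.*

*Proof.* Let $\hat\pi_k$ and $\tilde p_k$ be the empirical proportions and conditional frequencies. Let $A_n$ be the event that all of them are within relative error $1/2$ of their true values. Its complement has exponentially small probability.

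Put $\xi_n=\sqrt n(\tilde p/p^*-1)$ on $A_n$, and $\xi_n=0$ otherwise. Then $\xi_n$ has bounded fourth moments, and it converges in law to $\xi$ by the multinomial central limit theorem. Also put $\hat f_n=\sqrt n(\hat p/p^*-1)$.

On $A_n$, the estimator minimizes $\sum_k\hat\pi_kD_\ell(\tilde p_k,q_k)$. Admissibility makes $D_\ell$ comparable to squared Euclidean distance on compact subsets of $\Delta(\mathcal X)^2$. Comparison with $q=p^*$ therefore gives $|\hat f_n|\le C|\xi_n|$. Off $A_n$, we have $|\hat f_n|\le C\sqrt n$. Hence $\hat f_n$ has bounded fourth moments.

For $q=p^*(1+f/\sqrt n)$, Taylor expansion gives, uniformly over bounded $f$,

$$
2n\sum_k\hat\pi_kD_\ell(\tilde p_k,q_k)=|\xi_n-f|_\Lambda^2+o_P(1).
$$

The rescaled class converges to $T$ on bounded sets. Consequently,

$$
\operatorname{dist}(\hat f_n,T)=o_P(1),\qquad
|\xi_n-\hat f_n|_\Lambda^2\le|\xi_n-P_T\xi_n|_\Lambda^2+o_P(1).
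$$

Pythagoras' theorem yields $\hat f_n=P_T\xi_n+o_P(1)$.

Finally, $2\sqrt n\,\mathcal R_{\rm TV}=\|\hat f_n\|_1$. Also, $2n\mathcal R_{\rm KL}$ equals $|\hat f_n|^2+o_P(1)$ and is at most $C|\hat f_n|^2$. Uniform integrability completes the proof. ∎

*Remark.* The same expansion gives $2n\sum_k\pi_kD_\ell(p_k^*,\hat p_k)=|P_T\xi_n|_\Lambda^2+o_P(1)$. The leading term is nondecreasing in $T$, which proves the claim about the held-out objective.

### A.2 Inequalities for oblique projections

**Lemma A.3.** *Suppose the spectrum of $\Lambda$ lies in $[m,M]\subset(0,\infty)$, and let $\tau=\tau(M/m)$. For subspaces $T\subset T'$:*

- *(i) $\ \Pi_T\preceq P_TP_T^\top\preceq(1+\tau)\Pi_T$;*
- *(ii) $\ \mathcal E(T')-\mathcal E(T)\ge(1-\tau)(\dim T'-\dim T)$.*

*Proof.* (i) With $N=P_T(I-\Pi_T)$, we have $P_TP_T^\top=\Pi_T+NN^\top$. This gives the lower bound.

For the upper bound, $(M-\Lambda)(\Lambda-m)\succeq0$ implies

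$$
2\sqrt{mM}\,|t|\,|\Lambda t|\le|\Lambda t|^2+mM|t|^2\le(m+M)\langle t,\Lambda t\rangle.
$$

Thus $|t|\,|\Lambda t|\le\sqrt{1+\tau}\,\langle t,\Lambda t\rangle$. The range of $P_T^\top$ is $\Lambda T$, so for any $g$ we can write $P_T^\top g=\Lambda t$ with $t\in T$. Then $\langle t,\Lambda t\rangle=\langle t,g\rangle\le|t||g|$, which gives $|P_T^\top g|\le\sqrt{1+\tau}\,|g|$. Since $P_T^\top$ vanishes on $T^\perp$, the bound follows.

(ii) It suffices to add one dimension. Let $Q$ be the orthogonal projection onto $\Lambda^{1/2}T$. Then $P_T=\Lambda^{-1/2}Q\Lambda^{1/2}$, so

$$
\mathcal E(T)=\operatorname{tr}(Q\Lambda Q\Lambda^{-1}).
$$

Passing to $T'$ replaces $Q$ by $Q+ee^\top$, where $|e|=1$ and $Qe=0$. Decompose

$$
\Lambda e=\alpha e+u,\qquad\Lambda^{-1}e=\alpha'e+u',\qquad u,u'\perp e.
$$

Taking the inner product of these vectors gives $\alpha\alpha'+\langle u,u'\rangle=1$. Therefore

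$$
\mathcal E(T')-\mathcal E(T)=\alpha\alpha'+2\langle u,Qu'\rangle
=1+\langle u,(2Q-I)u'\rangle\ge1-|u||u'|,
$$

because $2Q-I$ is an isometry. Moreover,

$$
|u|\le\Big|\Big(\Lambda-\frac{m+M}2\Big)e\Big|\le\frac{M-m}2,
$$

and likewise $|u'|\le\frac12(m^{-1}-M^{-1})$. The product of these two bounds is $\tau$. ∎

**Lemma A.4 (Extremal nested subspaces).** *Under the same spectral assumption, let $F\subset G$ have dimensions $(1-b)N$ and $N$. Then*

$$
\mathcal E(F)/\mathcal E(G)\le\Gamma(b,M/m).
$$

*Equality is attained by some such pair if $\Lambda$ has orthonormal eigenvectors $f_i,g_i$, $i\le N$, as in Lemma A.1.*

*Proof.* Lemma A.3 gives

$$
\mathcal E(F)\le(1+\tau)(1-b)N,\qquad
\mathcal E(G)\ge N,\qquad
\mathcal E(G)\ge\mathcal E(F)+(1-\tau)bN.
$$

The first two inequalities bound the ratio by $(1-b)(1+\tau)$. If $\tau\ge1$, the last two bound it by $1+(\tau-1)b$. If $\tau\le1$, the first and third bound it by

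$$
\frac{(1+\tau)(1-b)}{(1+\tau)(1-b)+(1-\tau)b}.
$$

These are the three branches of $\Gamma$.

For equality, let $E_i=\operatorname{span}(f_i,g_i)$ and $t_i=\sqrt M f_i+\sqrt m\,g_i$. Then

$$
\mathcal E(E_i)=2,\qquad
\mathcal E(\mathbb Rf_i)=1,\qquad
\mathcal E(\mathbb Rt_i)=\frac{|t_i|^2|\Lambda t_i|^2}{\langle t_i,\Lambda t_i\rangle^2}=1+\tau. \tag{6}
$$

The planes $E_i$ are orthogonal and invariant, so their contributions add. For $\min\{b,1-b\}N$ indices, put $t_i$ in $F$ and $E_i$ in $G$. Fill the remaining dimensions using fresh indices:

- If $b\ge\frac12$, add $(2b-1)N$ vectors $f_i$ to $G$ only.
- If $b\le\frac12$ and $\tau\ge1$, add $(1-2b)N$ vectors $f_i$ to both spaces.
- If $b\le\frac12$ and $\tau\le1$, add $(1-2b)N$ vectors $t_i$ to both spaces.

In each case, (6) gives equality. ∎

### A.3 Proof of Theorem 3.3

The general upper bound follows from Lemmas A.2 and A.4.

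**Sharpness.** Choose $d$ so that $\beta d/K$ is an integer. Lemmas A.1 and A.4 provide a distribution $p$ and an extremal pair $F\subset G\subset L_0^2(p)$, of dimensions $(1-b)d$ and $d$. Split $\psi\in\mathbb R^{\beta d}$ into $K$ equal blocks. Write $\psi^{(k)}$ for block $k$ and $\psi^{(-k)}$ for the others. Define

$$
p_{\phi,\psi}(\cdot\mid k)=p\cdot\big(1+A(\phi,\psi^{(k)})+\varepsilon B\psi^{(-k)}\big).
$$

Here $A$ is a linear isomorphism onto $F$, and $B$ is one onto a complement of $F$ in $G$. The dimensions agree because $(1-\beta)d+\beta d/K=(1-b)d$.

On small parameter cubes with true parameter zero, this model is regular for each $\varepsilon>0$, and $T^{\rm single}=G^K$. At $\varepsilon=0$, the multi-source Jacobian remains injective and has image $F^K$. Hence $P_{T^{\rm multi}}\to P_{F^K}$ as $\varepsilon\to0$, and

$$
\rho_{\rm KL}^2\to\frac{K\mathcal E(F)}{K\mathcal E(G)}=\Gamma(b,M/m).
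$$

**Homogeneous models.** Let $G$ be the tangent space of one source, and let $F\subset G$ be the part spanned by the $\phi$-directions. Split $\mathcal H$ into vectors that are constant in $k$ and vectors whose $\pi$-average is zero. These subspaces are orthogonal and $\Lambda$-invariant. They consist of one and $K-1$ copies of $L_0^2(p)$, respectively. With $\bar\xi=\sum_k\pi_k\xi_k$, we obtain

$$
(P_{T^{\rm multi}}\xi)_k=P_G\bar\xi+P_F(\xi_k-\bar\xi),\qquad
\rho_{\rm KL}^2=\frac1K+\frac{K-1}K\,\frac{\mathcal E(F)}{\mathcal E(G)}. \tag{7}
$$

Every pair $F\subset G$ is realized by a model of the form $p(1+A\phi+B\psi)$. Lemma A.4, with $\beta$ in place of $b$, finishes the proof. ∎

### A.4 Proof of Theorem 3.5

**Upper bound.** Write $T=T^{\rm multi}$ and $T'=T^{\rm single}$. Lemma A.3(i) gives

$$
P_TP_T^\top\preceq(1+\tau)\Pi_{T'}\preceq(1+\tau)P_{T'}P_{T'}^\top.
$$

At every $(x,k)$, the limiting multi-source variance is therefore at most $1+\tau$ times the single-source variance. Since $\mathbb E|\mathcal N(0,\sigma^2)|=\sqrt{2/\pi}\,\sigma$, Lemma A.2 gives the bound.

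**Lower bound.** For $\kappa\le2$, take $\beta=0$. Otherwise, take $p,f,g$ from Lemma A.1 with $\kappa_0=M/m>2$. Use a single shared parameter, with true value zero and

$$
p_\psi(\cdot\mid1)=p(1+\psi f),\qquad p_\psi(\cdot\mid k)=p(1+c\psi g)\quad(k\ge2).
$$

Set $\pi_1=1-\varepsilon$ and $c^2=s\pi_1/\varepsilon$, for a fixed $s>0$. The multi-source tangent space is spanned by $t=(f,cg,\dots,cg)$. The coefficient of $t$ in $P_T\xi$ has variance

$$
\frac{|\Lambda t|^2}{\langle t,\Lambda t\rangle^2}=\frac{1+\kappa_0^2s}{\pi_1(1+\kappa_0s)^2}.
$$

Under single-source training, the coefficient of $f$ in source 1 has variance $1/\pi_1$. Under either strategy, the other sources contribute $O(\sqrt\varepsilon)$ to the limiting $L^1$ error. As $\varepsilon\to0$, we get

$$
\rho_{\rm TV}^2\to\frac{1+\kappa_0^2s}{(1+\kappa_0s)^2}.
$$

The choice $s=(\kappa_0-2)/\kappa_0^2$ gives $h(\kappa_0)$.

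**Harm for every $\kappa>1$.** Take $p,f,g$ from Lemma A.1 with $m<M$. Since $f$ and $g$ depend on different coordinates, some $x_0$ has $f(x_0)g(x_0)\ne0$. Put

$$
e=f(x_0)f+g(x_0)g,\qquad F_0=\mathbb Re,\qquad G_0=\operatorname{span}(f,g).
$$

The vector $e$ represents evaluation at $x_0$ on $G_0$. It is not an eigenvector, so

$$
|P_{F_0}^\top e|=\frac{|e|^2|\Lambda e|}{\langle e,\Lambda e\rangle}>|e|.
$$

Consider the homogeneous model with this pair and equal proportions. By (7), the multi-source variance at $x_0$ is $|e|^2+(K-1)|P_{F_0}^\top e|^2$. This exceeds the single-source variance $K|e|^2$.

We now add private parameters that suppress the difference at all other points. Choose $\chi\in L_0^2(p)$ with $|\chi(x)|\ge1$ everywhere. Append independent coordinates $x'_1,\dots,x'_J$ with law $p$, and let

$$
U=\operatorname{span}\{\mathbf 1(x\ne x_0)\,\chi(x'_j):j\le J\}.
$$

Use the pair $F_0\oplus U\subset G_0\oplus U$. The functions of $x$ alone form an invariant subspace orthogonal to $U$. Thus the limiting error of each strategy gains an independent Gaussian field $P_U\xi_k$, with the same law for both.

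This field vanishes when $x=x_0$. The generators of $U$ are orthogonal, so Lemma A.3(i) shows that its variance elsewhere is at least $KJ/\mathbb E_p\chi^2$. As $J\to\infty$, the difference between the two standard deviations therefore tends to zero uniformly over $x\ne x_0$. On $\{x=x_0\}$ it remains a positive constant. Hence $\rho_{\rm TV}>1$ for large $J$. ∎

## B. Proofs for Section 4.1

### B.1 Weighted projection onto a convex set

**Lemma B.1.** *Let $C\subset\mathbb R^N$ be closed and convex, with $0\in C$. Let $\Lambda$ have spectrum in $[1,\kappa]$, and let $P$ be the projection onto $C$ in $|\cdot|_\Lambda$. For standard Gaussian $\xi$,*

$$
\mathbb E|P(\xi)|^2\le Nh(\kappa).
$$

*Proof.* Work in an eigenbasis, with eigenvalues $\lambda_i$, and put $c_i=\mathbb E[\xi_iP_i(\xi)]$. The projection is nonexpansive in $|\cdot|_\Lambda$, so $P_i$ is 1-Lipschitz in $\xi_i$. Stein's identity gives $c_i=\mathbb E\,\partial_iP_i\le1$. Cauchy–Schwarz gives $\mathbb EP_i^2\ge c_i^2$.

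Since $0\in C$, we have $|P(\xi)|_\Lambda^2\le\langle\xi,\Lambda P(\xi)\rangle$. Therefore

$$
\mathbb E|P|^2=\mathbb E|P|_\Lambda^2-\sum_i(\lambda_i-1)\mathbb EP_i^2
\le\sum_i\big[\lambda_ic_i-(\lambda_i-1)c_i^2\big].
$$

The maximum of $\lambda c-(\lambda-1)c^2$ over $c\le1$ is $h(\lambda)\le h(\kappa)$. ∎

### B.2 Proof of Theorem 4.1

**Reduction.** The denoiser of $\mathcal N(\mu,\Sigma)$ is $(\Sigma^{-1}+\gamma I)^{-1}(\Sigma^{-1}\mu+z)$. The part of the expected squared error that depends on $\mu$ is $|(I+\gamma\Sigma)^{-1}(x-\mu)|^2$. The loss is therefore

$$
\tfrac12|\Sigma^{-1/2}(x-\mu)|_\Lambda^2,\qquad\Lambda=\lambda(\Sigma).
$$

Rescale it so that the spectrum of $\Lambda$ lies in $[1,\kappa]$.

Apply $\sqrt{n/K}\,\Sigma^{-1/2}$ to the sample means, the parameters and $\Phi$. The errors of the sample means then form a standard Gaussian vector $\xi\in\mathbb R^{Kd}$, and $2n\mathcal R_{\rm KL}$ is the squared norm of the estimation error. Single-source training has error $\xi$. Multi-source training has error equal to the $\Lambda$-projection of $\xi$ onto

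$$
\mathcal D+\prod_k(\Phi-\phi_k^*),\qquad\mathcal D=\{(v,\dots,v):v\in\mathbb R^d\}.
$$

**Part (a).** Equation (7) holds exactly, with $G=\mathbb R^d$ and $F=\Phi$. However, here $\mathcal E(G)=d$, because $G$ is the whole space. Lemma A.4 gives the stated upper bound. Its equality constructions use an invariant $G$ when $\beta\ge\frac12$ or $\tau\ge1$, so they apply directly in those cases.

When $\beta<\frac12$ and $0<\tau<1$, the construction uses a noninvariant $G$. It is realized by restricting the center $\psi$ to a $d$-dimensional subspace $G$ of a larger ambient space. **In this one regime, the equality in (a) is to be read with such a restriction allowed.** With an unrestricted center, Lemma A.3(ii) gives the smaller bound $\mathcal E(F)/d\le1-\beta+\beta\tau$. This value is attained by the second construction in Lemma A.4, so it replaces $\Gamma(\beta,\kappa)$ exactly. Both values are below one, and the threshold is the same in either reading.

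**Part (b), upper bound.** Both $\mathcal D$ and $\mathcal D^\perp$ are $\Lambda$-invariant, and the feasible set is invariant under translation by $\mathcal D$. The projection is thus the identity on $\mathcal D$. On $\mathcal D^\perp$, it is a projection onto a closed convex set containing zero. Lemma B.1 bounds its expected squared norm by $d+(K-1)d\,h(\kappa)$. Divide by $Kd$.

**Part (b), sharpness.** If $\kappa\le2$, let $\Phi$ be a ball whose radius tends to infinity. The ratio tends to one.

Suppose $\kappa>2$. Write $\mathbb R^d=\mathbb R^2\times\mathbb R^N$, and choose $\Sigma$ so that $\Lambda=\operatorname{diag}(I_2,\kappa I_N)$. Choose unit vectors $e_1,\dots,e_K\in\mathbb R^2$ that sum to zero. Set

$$
q=\frac{\kappa}{2(\kappa-1)}\in(0,1),\qquad c^2=\frac{q}{\kappa(1-q)},
$$

$$
\Phi=\{(t,z):|t|+|z|/c\le L\},\qquad\phi_k^*=(-Le_k,0).
$$

As $L\to\infty$, the sets $\Phi-\phi_k^*$ increase to a dense subset of the cone

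$$
C_k=\{(t,z):|z|\le c\langle t,e_k\rangle\}.
$$

The projections converge pointwise to the projection $P$ onto $C=\overline{\mathcal D+\prod_kC_k}$, and their norms are at most $\sqrt\kappa|\xi|$. By dominated convergence, it suffices to evaluate $\mathbb E|P(\xi)|^2$ as $N\to\infty$.

Let $\bar z$ be the average of the $z$-components of $\xi$. The centered components are the columns of $\mathsf GO$. Here $\mathsf G$ is an $N\times(K-1)$ standard Gaussian matrix, and the rows of $O$ form an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^K$.

Replace $\mathsf G$ by $\sqrt N\,\mathsf G(\mathsf G^\top\mathsf G)^{-1/2}$. By the singular value decomposition, the expected squared change is at most

$$
N^{-1}\,\mathbb E\operatorname{tr}\big[(\mathsf G^\top\mathsf G-NI)^2\big]=K(K-1).
$$

The new centered components $y_k$ sum to zero and have common length $r=\sqrt{N(K-1)/K}$. Hence $\xi_k^0=(0,\bar z+y_k)$ satisfies $\mathbb E|\xi-\xi^0|^2=O(1)$.

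We claim that $P(\xi^0)=\zeta$, where $\zeta_k=(qre_k/c,\ \bar z+qy_k)$. Indeed, $\zeta\in C$, and

$$
\nu_k:=\Lambda(\xi_k^0-\zeta_k)=\frac q{c^2}(-cre_k,\ y_k).
$$

These vectors sum to zero, and $\langle\nu_k,\cdot\rangle\le0$ on $C_k$. Thus $\langle\nu,\cdot\rangle\le0$ on $C$, while $\langle\nu,\zeta\rangle=0$. This is the optimality condition for the projection.

Finally, $q^2(1+c^{-2})=\kappa q-(\kappa-1)q^2=h(\kappa)$, so

$$
\mathbb E|\zeta|^2=N+(K-1)Nh(\kappa).
$$

Since $P$ is $\sqrt\kappa$-Lipschitz, $\mathbb E|P(\xi)|^2$ differs from this by $O(\sqrt N)$. Divide by $K(N+2)$ and let $N\to\infty$. ∎

## C. Proofs for Sections 4.2 and 4.3

### C.1 Proof of Theorem 4.2

The loss is smooth. It is strictly proper because $D_\ell$ is a positively weighted sum of conditional KL divergences. It is additive when two sequences are paired token by token.

Let $E_jf=\mathbb E_p[f\mid x_{\le j}]$. Under $q=p(1+tf)$, we have $q(x_{\le j})=p(x_{\le j})(1+tE_jf)$. Equation (5) gives

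$$
\Lambda_p=\sum_{j=1}^Dw_j(E_j-E_{j-1}).
$$

The operators $E_j-E_{j-1}$ are nonzero, mutually orthogonal projections that sum to the identity on $L_0^2(p)$. The spectrum is therefore exactly $\{w_1,\dots,w_D\}$. ∎

### C.2 Proof of Theorem 4.3

**Admissibility.** The posterior probability of $x'$ is proportional to $q(x')\exp(\langle x',z\rangle-\gamma|x'|^2/2)$. Given $X=x\ne x'$, bound this probability by the square root of the posterior odds of $x'$ against $x$. Its expectation is then at most

$$
\sqrt{q(x')/q(x)}\;e^{-\gamma|x-x'|^2/8}.
$$

Locally uniformly in $q$, the vector $a_q-x$ and its first three $q$-derivatives are bounded by a constant times the posterior mass outside $x$. The assumption on $w$ therefore justifies differentiating (3) three times.

The regression identity gives $D_\ell(p,q)=\frac12\int w\,\mathbb E_p|a_p-a_q|^2d\gamma$. The denoiser is the $z$-gradient of the logarithm of the posterior normalizer. If $D_\ell(p,q)=0$, the two normalizers are proportional for some $\gamma>0$, and linear independence of exponentials gives $p=q$. Additivity holds because posteriors factorize under product distributions.

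**Curvature.** The derivative of $a_{p(1+tf)}$ at $t=0$ is $c_\gamma=\operatorname{Cov}_p(X,f(X)\mid Z_\gamma)$. Hence

$$
\langle f,\Lambda_pf\rangle_p=\int_0^\infty w(\gamma)\,\mathbb E|c_\gamma|^2\,d\gamma.
$$

We use the innovation theorem and the filtering equation (Liptser & Shiryaev, 2001, Chapters 7–8). They state that $W_\gamma=Z_\gamma-\int_0^\gamma a_p(s,Z_s)\,ds$ is a Brownian motion in the filtration of $Z$, and that, for $f\in L_0^2(p)$,

$$
\mathbb E[f(X)\mid Z_\gamma]=\int_0^\gamma c_s\cdot dW_s.
$$

Normalize $|f|=1$ and put $\nu_f(\gamma)=\mathbb E\big[\mathbb E[f(X)\mid Z_\gamma]^2\big]$. Since $Z_\gamma/\gamma\to X$, this function increases from zero to one. Itô's isometry gives

$$
\langle f,\Lambda_pf\rangle_p=\int w\,d\nu_f. \tag{8}
$$

Thus $\Lambda_p$ is positive definite, and its spectrum lies between $\inf w$ and $\sup w$.

**Isolating one noise level.** Fix $\gamma_0>0$. For even $N$, let $X=re_J\in\mathbb R^N$, where $e_j$ is the standard basis, $J$ is uniform on $[N]$, and $r^2=2\log N/\gamma_0$. Let $f(X)=(-1)^J$.

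Write $\vartheta=\gamma/\gamma_0$ and $s^2=2\vartheta\log N$. The posterior weights are proportional to

$$
L_j=\exp\big(sG_j-s^2/2+s^2\mathbf 1(j=J)\big),
$$

where the $G_j$ are independent standard Gaussians. We have $L_J=N^{\vartheta+o_P(1)}$ and $\mathbb EL_j=1$ for $j\ne J$.

If $\vartheta>1$, then $\sum_{j\ne J}L_j=O_P(N)=o_P(L_J)$. The posterior concentrates on $J$, so $\nu_f(\gamma)\to1$.

If $\vartheta<1$, choose $\alpha\in(1,2]$ with $\alpha\vartheta<1$. The inequality of von Bahr & Esseen (1965) states that $\mathbb E|\sum_jU_j|^\alpha\le2\sum_j\mathbb E|U_j|^\alpha$ for independent centered variables. For any fixed signs $\epsilon_j$, it gives

$$
\mathbb E\Big|\frac1N\sum_{j\ne J}\epsilon_j(L_j-1)\Big|^\alpha
\le2N^{1-\alpha}\big(1+N^{\vartheta\alpha(\alpha-1)}\big)\to0.
$$

Consequently, $\sum_jL_j=N+o_P(N)$ and $\sum_j(-1)^jL_j=o_P(N)$. The posterior mean of $f$ is bounded and tends to zero in probability, so $\nu_f(\gamma)\to0$.

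The probability measures $d\nu_f$ therefore converge weakly to the point mass at $\gamma_0$. If $w$ is bounded, (8) converges to $w(\gamma_0)$, so the extreme eigenvalues approach $\inf w$ and $\sup w$ as $\gamma_0$ varies. If $w$ is unbounded, the limit inferior of (8) is at least $w(\gamma_0)$. The eigenvalues are then unbounded, and $\kappa=\infty$. ∎

## D. Proofs for Section 4.4

Throughout this appendix, $a^*$ is the true conditional denoiser. The corresponding innovation process satisfies

$$
dW=dZ-a^*d\gamma=(X-a^*)\,d\gamma+dB. \tag{9}
$$

### D.1 Proof of Theorem 4.4

Fix $q\in\mathcal C$. For deterministic weights $\alpha$, define

$$
\Xi(\alpha)=\sum_j\alpha_j\log\frac{q(X_j\mid X_{<j},Y)}{p^*(X_j\mid X_{<j},Y)}
$$

for ARMs. For a denoiser $a=a^*+v$, define

$$
\Xi(\alpha)=\int_0^{\bar\gamma}\alpha(\gamma)\Big(v\cdot dW-\tfrac12|v|^2d\gamma\Big).
$$

We need two facts.

First, $\mathbb Ee^{\Xi(\alpha)}\le1$ whenever $0\le\alpha\le1$. For ARMs, condition successively and use $\sum_xp(x)^{1-\alpha}q(x)^\alpha\le1$. For diffusion, $\alpha^2\le\alpha$ bounds $e^{\Xi(\alpha)}$ by the exponential martingale of $\int\alpha v\cdot dW$.

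Second, $e^{\Xi(1)}$ is the likelihood ratio of the labeled sequence or, by Girsanov's theorem, of the labeled path. Hence $\mathbb Ee^{\Xi(1/2)}$ is a Hellinger affinity. The affinity is at most $\sqrt{1-{\rm TV}^2}$, so data processing gives

$$
\mathbb Ee^{\Xi(1/2)}\le\exp\big(-\mathcal R_{\rm TV}(q)^2/2\big).
$$

Now take $\alpha=w/(m+M)$ and $\eta=2/(1+\kappa)$. Since $\eta/2\le\alpha\le1-\eta/2$, we can write $\alpha=\eta/2+(1-\eta)\alpha'$ with $0\le\alpha'\le1$. Hölder's inequality and the two facts yield

$$
\mathbb Ee^{\Xi(\alpha)}\le\exp\big(-\mathcal R_{\rm TV}(q)^2/(1+\kappa)\big).
$$

Let $S_q(x,y)$ be the loss of the truth minus the loss of $q$, divided by $m+M$. Then $S_q(X,Y)=\mathbb E[\Xi(\alpha)\mid X,Y]$. This is immediate for ARMs. For diffusion, it follows by expanding the square in (3) and using (9). By Jensen's inequality, $S_q$ obeys the same exponential moment bound.

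Markov's inequality and a union bound show that, with probability at least $1-\delta$, every $q\in\mathcal C$ satisfies

$$
\sum_iS_q(x_i,y_i)\le-\frac{n\,\mathcal R_{\rm TV}(q)^2}{1+\kappa}+\log\frac{|\mathcal C|}\delta.
$$

For the neighbor of an empirical minimizer, the left side is at least $-1$. Rearrange and apply the triangle inequality. ∎

### D.2 Proof of Proposition 4.5

**Limiting error.** Give the fields the Hilbert norm $\|v\|^2=\mathbb E\int_I|v(\gamma,Z_\gamma,Y)|^2d\gamma$, and define the bounded operator

$$
Jv=\mathbb E\Big[\int_Iv\cdot dW\,\Big|\,X,Y\Big]\in\mathcal H.
$$

Let $T$ be the finite-dimensional span of the fields available to a training strategy. For $v\in T$, Girsanov's theorem shows that the generated distribution satisfies

$$
\frac{q_v}{p^*}=\mathbb E\Big[e^{\int v\cdot dW-\frac12\int|v|^2d\gamma}\,\Big|\,X,Y\Big]=1+Jv+O(\|v\|^2).
$$

By (9), the loss of $a^*+v$ minus that of $a^*$ is exactly

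$$
-J(wv)+\tfrac12\,\mathbb E\Big[\int_Iw|v|^2d\gamma\,\Big|\,X,Y\Big].
$$

Use $A_n$ and $\xi_n$ from Lemma A.2. On $A_n$, the empirical average of the quadratic term is at least $\frac18\langle v,wv\rangle$, so $\sqrt n\|\hat v\|\le C|\xi_n|$. At $v=u/\sqrt n$, the total empirical loss difference is

$$
-\langle wu,J^\top\xi_n\rangle+\tfrac12\langle u,wu\rangle+o_P(1),
$$

uniformly over bounded $u\in T$. Hence $\sqrt n\,\hat v=P_T^wJ^\top\xi_n+o_P(1)$, where $P_T^w$ is the projection in the inner product $\langle u,wv\rangle$. Uniform integrability follows as in Lemma A.2, and therefore

$$
2n\,\mathbb E\,\mathcal R_{\rm KL}\to\|JP_T^wJ^\top\|_{\rm HS}^2,
$$

where $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.

**Constant weights.** The multi-source and single-source operators $A$ and $A'$ are of the form $J\Pi_TJ^\top$, so $0\preceq A\preceq A'$. Thus

$$
\operatorname{tr}(A'^2-A^2)=\operatorname{tr}\big((A'-A)(A'+A)\big)\ge0.
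$$

**Nonconstant weights.** Let every source be uniform on $\{\pm1\}$, and choose $I$ on which $w$ is nonconstant. For a field depending only on $\gamma$,

$$
Jv(x)=x\int_Igv\,d\gamma,\qquad g(\gamma)=1-\mathbb E[\tanh Z_\gamma\mid X=1]>0.
$$

For one source, $L_0^2(p)$ is one-dimensional. If a space $G$ of such fields has a basis $(v_i)$ that is orthonormal in $L^2(I,w\,d\gamma)$, its limiting operator is the scalar

$$
c(G)=\sum_i\langle g/w,v_i\rangle_w\,\langle g,v_i\rangle_w.
$$

The functions $g$ and $g/w$ are linearly independent. Choose a bounded unit vector $v_1$ outside their span that is orthogonal to $g/w$ but not to $g$. Then $g/w\notin\operatorname{span}(g,v_1)$. Let $v_2$ be the normalized residual of $g/w$ after projection onto this span.

For $G=\operatorname{span}(v_1,v_2)$ and $F=\operatorname{span}(v_1+v_2)$, we obtain

$$
c(G)=0,\qquad c(F)=\tfrac12\langle g/w,v_2\rangle_w\,\langle g,v_1\rangle_w\ne0.
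$$

Make $v_1+v_2$ the private direction and $v_1$ the shared direction. By the decomposition used in (7), the single-source limit of $2n\,\mathbb E\,\mathcal R_{\rm KL}$ is $Kc(G)^2=0$. The multi-source limit is $c(G)^2+(K-1)c(F)^2>0$. ∎
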